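# Weak Supervision Evaluation with Few Weak Labels per Example: Sharp Limits of Partial Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Fréchet bounds allow a classifier to be evaluated from weak labels and a label model, with no ground truth. We determine how narrow these bounds can be made when only $k$ of $m$ conditionally independent weak labelers may be consulted on each example. A fixed, curated subset is far from optimal. If the pool carries total information $N\ge k$, varying the subset across examples gives worst-case width $\Theta(k/N)^{\lceil k/2\rceil/2}$, and no adaptive strategy does better. For individually weak labelers and $k\sim\kappa N$, the width is $\exp\{-(\Psi(\kappa)+o(1))N/2\}$, where $\Psi$ is a universal function given by a complete elliptic integral. For fixed $k$ we also find the finite-sample minimax risk. The lower bounds hold for every label model with bounded likelihood ratios.

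## 1 Introduction

In programmatic weak supervision, the label $Y$ of an example $X$ is replaced by a vector $Z=(Z_1,\dots,Z_m)$ of weak labels, and a label model describes $P_{Y,Z}$ [5, 16]. Maia Polo et al. [12] showed how to evaluate a classifier in this setting. They bound its performance over all joint laws with marginals $P_{X,Z}$ and $P_{Y,Z}$, so the classifier's errors may depend arbitrarily on those of the labelers. They also show that the interval is narrow when $H(Y\mid Z)$ is small.

This guarantee favors a large pool of labelers. However, their method runs every labeler on every example and has a block of dual variables for each value of $Z$. For large pools they suggest a smaller, curated set of weak labels [12, Section 5.2]. We ask for the best interval available from $k$ weak labels per example.

**Fréchet bounds under a labeling design:** Let $Y\in\{-1,1\}$ and let each $Z_j$ take finitely many values, possibly including an abstention. A *design* is a nonempty family $\mathcal D$ of subsets of $[m]$, listing the groups of labelers that may be run on the same example. Let $\Pi_{\mathcal D}$ be the set of laws $\pi$ of $(X,Y,Z)$ with $\pi_{Y,Z}=P_{Y,Z}$ and $\pi_{X,Z_S}=P_{X,Z_S}$ for all $S\in\mathcal D$. For a metric $g$ with values in $[0,1]$, put

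$$L_{\mathcal D}=\inf_{\pi\in\Pi_{\mathcal D}}\mathbb E_\pi\, g(X,Y),\qquad U_{\mathcal D}=\sup_{\pi\in\Pi_{\mathcal D}}\mathbb E_\pi\, g(X,Y).$$

The design $\{[m]\}$ gives the bounds of [12], and $\{S\}$ gives their bounds for a curated set $S$. The *rotating* design consists of all sets of at most $k$ labelers.

**Contributions:** Let $N$ be the total information in the pool, defined in Section 2.2. It equals $m\gamma^2$ for $m$ symmetric labelers of accuracy $(1+\gamma)/2$.

1. We find the order of the worst-case width under rotation for every $k\le N$. For example, three labels per example give width of order $1/N$, while the width for a curated triple stays bounded away from zero.
2. We find the exact exponent of the width when $k/N\to\kappa$ and each labeler is individually weak. The exponent of the whole pool is recovered if and only if $k/N\to\infty$, which allows $k=o(m)$.
3. For fixed $k$ and labelers of comparable strength, we find the minimax risk of estimating accuracy from $n$ examples, over all adaptive ways of querying the labelers.

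### 1.1 Related work

**Evaluation with weak labels:** Accuracy is point identified if the classifier is conditionally independent of informative weak labels [10, 14]. Dorner and Hardt [7] show that one noisy label per example is best for comparing two classifiers on a budget, provided the noise does not favor the worse one. Like [12], we make no assumption of this kind. Adversarial methods [1, 13] relax what is known about $P_{Y,Z}$, whereas we restrict what is observed about $P_{X,Z}$. Gao, Lu and Zhou [9] give the exact exponent for recovering an example's label from its own weak labels. That exponent governs a fixed set of labelers, and rotation goes beyond it. Rotating questions among respondents is a classical device in surveys [15].

**Polynomial approximation:** Unbiased estimation of an approximating polynomial is standard in functional estimation [3]. Lin et al. [11] use it to obtain minimax rates for threshold metrics of an unknown binomial mixture. In our problem the law of the weak labels is known, and its coupling with the classifier is not.

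The duality behind Theorem 2.1 is the usual one for $L_1$ approximation, used in the same form for approximate resilience in [4]. Approximation of the sign function has been studied under a single Gaussian [6] and uniformly on two intervals [8]. We use equilibrium measures in an external field, following [17]. To our knowledge, the rates and the exponent below are new. Their proofs rest on a reduction from an arbitrary product label model to one variable that loses nothing in the exponent.

### 1.2 Notation

We write $p_y=\mathbb P(Y=y)$ and $p_*=\min_y p_y>0$. The law of $Z$ given $Y=y$ is $P_y$, with expectation $\mathbb E_y$. The space $\mathcal V_{\mathcal D}$ is the linear span of all real functions of $Z_S$, $S\in\mathcal D$. For the rotating design we replace the subscript $\mathcal D$ by $k$. Throughout, $r=\lceil k/2\rceil$, logarithms are natural, and the label model is known.

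## 2 The width of the Fréchet bounds

We first express the worst-case width as an approximation error. We then treat the two baselines, a curated set and the whole pool, and finally the rotating design. Proofs are in Appendices A and B.

### 2.1 Dual formulation of the worst-case width

Define

$$W_{\mathcal D}=\min_{f\in\mathcal V_{\mathcal D}}\mathbb E\,|Y-f(Z)|.$$

**Theorem 2.1.** *For every $P$ and every $g$ with values in $[0,1]$, we have $U_{\mathcal D}-L_{\mathcal D}\le W_{\mathcal D}$. Conversely, let $X\in\{-1,1\}$ be the output of a classifier with $|\mathbb E[X\mid Y,Z]|\le1-\eta$, and let $g(x,y)=\mathbf 1[x=y]$. Then $U_{\mathcal D}-L_{\mathcal D}\ge\eta W_{\mathcal D}$.*

Taking $\eta=1$ shows that $W_{\mathcal D}$ is exactly the worst-case width. It also gives the width, up to a constant, for every classifier whose conditional output probabilities stay away from $0$ and $1$.

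### 2.2 The label model and two baselines

Let $\mu_j$ be the average of the two class-conditional laws of $Z_j$, and discard values of $\mu_j$-probability zero. Define $\ell_j$ by

$$\mathbb P(Z_j=z\mid Y=y)=\mu_j(z)\,(1+y\ell_j(z)),$$

so that $\mathbb E_{\mu_j}\ell_j=0$. Put

$$N=\sum_{j=1}^m\mathbb E_{\mu_j}\ell_j^2,\qquad \beta=\max_j\|\ell_j\|_\infty,\qquad T=\frac1N\sum_{j=1}^m\ell_j(Z_j).$$

Then $N\le m\beta^2$ and $\mathbb E[T\mid Y]=Y$. For symmetric binary labelers of accuracy $(1+\gamma)/2$, we have $\ell_j(z)=\gamma z$, $N=m\gamma^2$ and $\beta=\gamma$.

**Assumption 2.2.** The weak labels are independent given $Y$, and $0<\beta\le\beta_0$ for a constant $\beta_0<1$.

This assumption is in force from now on. The *weak-labeler limit* refers to any sequence of label models with $p_*$ fixed, $N\to\infty$ and $\beta\to0$.

**Proposition 2.3.** *The width $W_{\{S\}}$ is twice the Bayes error of predicting $Y$ from $Z_S$. If $|S|\le k$, then*

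$$W_{\{S\}}\ge\max\big\{2p_*(1-\beta\sqrt k),\ p_*(1-\beta^2)^k\big\}.$$

*In the weak-labeler limit, the whole pool gives $W_m=e^{-N/2+o(N)}$.*

### 2.3 Order and exact exponent under rotation

**Theorem 2.4.** *There are an absolute constant $C$ and a constant $c=c(\beta_0)>0$ such that, for every label model and every $1\le k\le N$,*

$$p_*\Big(\frac{ck}{N}\Big)^{\lceil k/2\rceil/2}\ \le\ W_k\ \le\ \Big(\frac{Ck}{N}\Big)^{\lceil k/2\rceil/2}.$$

For $k=1,\dots,5$, the widths have orders $N^{-1/2},N^{-1/2},N^{-1},N^{-1},N^{-3/2}$. They vanish as the pool grows, although no individual label can be recovered from $k$ weak labels. The reason is that $T$ is close to $Y$, and rotation reveals the correlation of the classifier with every polynomial in $T$ of degree at most $k$.

When $k$ is proportional to $N$, the constants in Theorem 2.4 affect the exponent. Our main result identifies it. Let $K(u)=\int_0^{\pi/2}(1-u^2\sin^2\theta)^{-1/2}d\theta$, and define

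$$\Psi(\kappa)=\min_{0<u<1}\Big\{1-\frac4{\pi^2}(1-u^2)K(u)^2+\kappa\log\frac1u\Big\}.$$

**Theorem 2.5.** *In the weak-labeler limit, if $k/N\to\kappa\in(0,\infty)$, then*

$$W_k=\exp\Big\{-\frac N2\big(\Psi(\kappa)+o(1)\big)\Big\}.$$

*The function $\Psi$ is continuous, nondecreasing and strictly less than $1$. As $\kappa\to\infty$, it satisfies $\log(1-\Psi(\kappa))\sim-\pi\sqrt{\kappa/2}$.*

The exponent depends on the labelers only through $N$, whatever their abstention rates and class asymmetries.

By Proposition 2.3, $\Psi(\kappa)$ is the fraction of the whole pool's exponent that rotation retains. Every curated set of the same size has width $e^{-o(N)}$ and so retains none of it. Retaining a fraction $1-\eta$ takes $\kappa\sim\frac2{\pi^2}\log^2(1/\eta)$ as $\eta\to0$. Since $W_k$ is nonincreasing in $k$, we also get $\log W_k\sim\log W_m$ if and only if $k/N\to\infty$.

## 3 Evaluation of model performance from a finite sample

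An evaluator knows the label model and a classifier $h$ with values in $\{-1,1\}$. It sees $n$ independent examples and may query at most $k$ weak labels of each. Queries may be randomized and may depend on everything observed so far. Let

$$\mathcal E_{n,k}=\inf\ \sup\ \mathbb E\,\big|\hat\theta-\mathbb P(h(X)=Y)\big|.$$

The infimum is over query strategies and estimators. The supremum is over classifiers and joint laws with the given label model.

The proof of Theorem 2.1 gives two laws with accuracies $(1\pm W_k)/2$ under which every $(X,Z_S)$ with $|S|\le k$ has the same distribution. Hence $\mathcal E_{n,k}\ge W_k/2$ for all $n$, and the lower bounds of Section 2.3 apply to every adaptive strategy.

**Theorem 3.1.** *Fix $k$ and $\alpha>0$, and suppose $N\ge\max\{k,\alpha m\beta^2\}$. Then, with constants depending only on $k,\alpha,\beta_0,p_*$,*

$$\mathcal E_{n,k}\asymp\min\Big\{1,\ \min_{1\le s\le\lceil k/2\rceil}\Big(N^{-s/2}+\frac1{\beta^{2s-1}\sqrt n}\Big)\Big\}.$$

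The term indexed by $s$ is attained by querying $2s-1$ uniformly random labelers per example. The case $s=1$ is the noise correction of [14]. For symmetric labelers of a fixed accuracy, the risk has order $m^{-\lceil k/2\rceil/2}+n^{-1/2}$. Thus three labels per example give the parametric rate exactly when $m\gtrsim\sqrt n$. The proof is in Appendix C.

## 4 A numerical example

Take balanced classes and $m=100$ symmetric labelers of accuracy $0.7$. Any curated triple has Bayes error $0.216$, so its worst-case width is $0.432$.

For rotating triples, use $f=(3T-T^3)/2$. With $D=YT-1$ we have $|Y-f|=D^2|3+D|/2$. Also $\mathbb ED^2=v=0.0525$ and $\mathbb ED^4\le3v^2$. Therefore

$$W_3\le\tfrac32v+\tfrac{\sqrt3}2v^{3/2}<0.09.$$

With $m=1000$ the same calculation gives $W_3<0.009$, while the curated width is unchanged.

## 5 Discussion

### 5.1 Extensions

The function $f$ in Theorem 2.1 does not depend on $g$, so one set of queries serves all classifiers and metrics. Taking $g=\mathbf 1[h(x)=y=1]$ and dividing by the identified denominators, as in [12], gives bounds for precision, recall and $F_1$.

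The lower bounds on $\mathcal E_{n,k}$ also hold when the labelers are deterministic functions of $X$ that are accessible only through the queries. Appendix C gives the reduction.

### 5.2 Limitations

We treat binary labels and a known, conditionally independent label model. The budget is imposed per example, and we do not optimize the total number of queries. The exact exponent requires $\beta\to0$. For fixed $\beta$ we have only the bounds of Theorem 2.4. Finally, Theorem 2.5 concerns identification. We do not determine the sample size needed to approach $W_k$ when $k$ grows, and Theorem 3.1 suggests that it is very large.

## References

[1] A. Balsubramani and Y. Freund. Optimally combining classifiers using unlabeled data. COLT, 2015.

[2] J. Borwein and P. Borwein. *Pi and the AGM*. Wiley, 1987.

[3] T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

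[4] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan and K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. SODA, 2015.

[5] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.

[6] I. Diakonikolas, D. Kane, T. Pittas and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals. arXiv:2102.04401.

[7] F. Dorner and M. Hardt. Don't label twice: quantity beats quality when comparing binary classifiers on a budget. ICML, 2024.

[8] A. Eremenko and P. Yuditskii. Uniform approximation of sgn(x) by polynomials and entire functions. *J. Anal. Math.*, 2007.

[9] C. Gao, Y. Lu and D. Zhou. Exact exponent in optimal rates for crowdsourcing. ICML, 2016.

[10] A. Jaffe, B. Nadler and Y. Kluger. Estimating the accuracies of multiple classifiers without labeled data. AISTATS, 2015.

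[11] W. Lin, R. He, P. Liang and J. Chen. Estimating majority-vote accuracy and other threshold metrics from few answers: minimax rates. arXiv:2612.48663.

[12] F. Maia Polo, S. Maity, M. Yurochkin, M. Banerjee and Y. Sun. Weak supervision performance evaluation via partial identification. NeurIPS, 2024. arXiv:2312.04601.

[13] A. Mazzetto, C. Cousins, D. Sam, S. Bach and E. Upfal. Adversarial multi class learning under weak supervision with performance guarantees. ICML, 2021.

[14] N. Natarajan, I. Dhillon, P. Ravikumar and A. Tewari. Learning with noisy labels. NeurIPS, 2013.

[15] T. Raghunathan and J. Grizzle. A split questionnaire survey design. *JASA*, 1995.

[16] A. Ratner, C. De Sa, S. Wu, D. Selsam and C. Ré. Data programming: creating large training sets, quickly. NeurIPS, 2016.

[17] E. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

## A Proof of the dual formulation

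**Proof of Theorem 2.1.** Write $g(x,y)=g_0(x)+yg_1(x)$, where $|g_1|\le1/2$. For $f\in\mathcal V_{\mathcal D}$, the number $\mathbb E_\pi[g_0(X)+f(Z)g_1(X)]$ is the same for all $\pi\in\Pi_{\mathcal D}$. It differs from $\mathbb E_\pi g$ by at most $\frac12\mathbb E|Y-f(Z)|$. This proves the upper bound.

By the Hahn–Banach theorem in $L_1(P_{Y,Z})$, there is a function $\phi(y,z)$ with

$$|\phi|\le1,\qquad \mathbb E[\phi f]=0\ \text{ for all }f\in\mathcal V_{\mathcal D},\qquad \mathbb E[Y\phi]=W_{\mathcal D}.$$

Adding $\pm\eta\phi$ to $\mathbb E[X\mid Y,Z]$ gives two valid joint laws. By orthogonality, both belong to $\Pi_{\mathcal D}$. Accuracy equals $(1+\mathbb E[XY])/2$, so their accuracies differ by $\eta W_{\mathcal D}$. ∎

## B Proofs of the width results

Put $\Delta=T-Y$. Conditional independence and the inequality $e^x\le1+x+\frac12x^2e^{|x|}$ give

$$\log\mathbb E_y e^{\lambda N\Delta}\le\tfrac12\lambda^2N(1+\beta)e^{|\lambda|\beta}.\tag{1}$$

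Fix $c_0\ge1$ and let $\psi(d)=\min\{d^2/2,c_0d\}$. In the weak-labeler limit, Chernoff's bound with $|\lambda|=\min\{d,2c_0\}$ gives

$$\mathbb P(|\Delta|\ge d)\le e^{-N\psi(d)+o(N)}\quad\text{uniformly in }d\ge0.\tag{2}$$

For $f\in\mathcal V_k$ and $\zeta\in\mathbb C$, define

$$q_f(\zeta)=\sum_zf(z)\prod_j\mu_j(z_j)(1+\zeta\ell_j(z_j)).$$

Each factor sums to one over $z_j$. Hence $q_f$ is a polynomial of degree at most $k$, $q_1=1$, and $q_f(y)=\mathbb E_yf$ for $y=\pm1$.

We use Bernstein's lemma in the following form. A complex polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^k$ on the unit disc, and by $(2|v|)^k$ at real $v$ with $|v|\ge1$. Lemmas B.1–B.4 are proved in Section B.1.

**Proof of Proposition 2.3.** Minimizing separately for each $z_S$ gives

$$W_{\{S\}}=2\sum_{z_S}\min_y p_yP_y(z_S).$$

The Hellinger affinity of the two laws of $Z_S$ is $A_S=\prod_{j\in S}\mathbb E_{\mu_j}(1-\ell_j^2)^{1/2}\ge(1-\beta^2)^{k/2}$. Their total variation distance is at most $(1-A_S^2)^{1/2}$. Thus $W_{\{S\}}\ge2p_*(1-(1-A_S^2)^{1/2})$, which implies both stated bounds.

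For the whole pool, (2) gives $W_m\le2\mathbb P(|\Delta|\ge1)\le e^{-N/2+o(N)}$. Conversely, let $\mathbb E_*$ refer to the product law proportional to $\sqrt{P_1P_{-1}}$, and put $G=\sum_j\operatorname{artanh}\ell_j(Z_j)$. Then

$$W_m\ge2p_*A_{[m]}\,\mathbb E_*e^{-|G|}\ge2p_*A_{[m]}\,e^{-\mathbb E_*|G|}.$$

Taylor expansion gives $\log A_{[m]}\sim-N/2$, $\mathbb E_*G=O(\beta N)$ and $\operatorname{Var}_*G=O(N)$. Hence $\mathbb E_*|G|=o(N)$. ∎

**Proof of Theorem 2.4.** For $1\le s\le N$, let $\sigma_s$ be the polynomial of Lemma B.1 for $R(t)=(1-t)^s$. Since $|1-T^2|\le|\Delta|(2+|\Delta|)$, that lemma gives

$$|Y-\sigma_s(T)|\le C^s(|\Delta|^s+|\Delta|^{2s}).$$

By (1) with $\lambda=\pm\sqrt{s/N}$, we have $\mathbb Ee^{\sqrt{sN}|\Delta|}\le2e^{3s}$. The inequality $x^d\le(d/e)^de^x$ then gives $\mathbb E|\Delta|^d\le2e^{3s}(s/N)^{d/2}$ for $d\in\{s,2s\}$. After enlarging $C$,

$$\mathbb E|Y-\sigma_s(T)|\le(Cs/N)^{s/2}.\tag{3}$$

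As $2r-1\le k$, we have $\sigma_r(T)\in\mathcal V_k$. This proves the upper bound.

For the lower bound, take $\phi$ from Lemma B.3 with $s=r$. It is orthogonal to $\mathcal V_k$ because $2r+1>k$. So, for every $f\in\mathcal V_k$,

$$\mathbb E|Y-f|\ge\mathbb E[(Y-f)\phi]=\frac{2p_*}{B_r}\ge2p_*\Big(\frac{k}{C_1^4N}\Big)^{r/2}.\qquad∎$$

**Proof of Theorem 2.5.**

*Properties of $\Psi$.* By Lemma B.4, the minimum defining $\Psi$ is attained. As a minimum of increasing affine functions, $\Psi$ is nondecreasing and concave, hence continuous on $(0,\infty)$.

Put $u=1-e^{-t}$. Since $K(u)\sim t/2$ as $t\to\infty$, the quantity $1-\Psi(\kappa)$ is the maximum over $t>0$ of

$$e^{-t}\big\{(2/\pi^2+o(1))t^2-(1+o(1))\kappa\big\}.$$

Here the $o(1)$ terms vanish as $t\to\infty$ and do not depend on $\kappa$. The expression is positive for large $t$, so $\Psi<1$. As $\kappa\to\infty$, it is negative unless $t\ge(1-o(1))\pi\sqrt{\kappa/2}$. For any fixed $\delta>0$, it eventually exceeds $e^{-t}$ at $t=(1+\delta)\pi\sqrt{\kappa/2}$. This gives the stated asymptotics.

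For the rest of the proof, fix $\kappa'>\kappa$. Take $V$, $I=[a^2,b^2]$, $\nu$, $F$ and $\Phi$ from Lemma B.4 applied to $\kappa'$.

*Upper bound on $W_k$.* Put $M=2r/\kappa'$, so that $M\nu$ has mass $r$ and $M/N\to\kappa/\kappa'<1$. Split $I$ into $r$ consecutive intervals of $M\nu$-mass one. Choose a point $t_i$ in each, and let $R(t)=\prod_i(1-t/t_i)$.

The function $s\mapsto\log\max\{|t-s|,\delta\}$ is $1/\delta$-Lipschitz, and $\nu$ has a bounded density. Therefore, uniformly in real $t$,

$$\sum_i\log|t-t_i|\le M(\Phi(t)+F)+O(M\delta)+|I|/\delta.$$

Also $\sum_i\log t_i\ge M(\Phi(0)+F)-|I|/a^2$. Taking $\delta=M^{-1/2}$ gives

$$|R(t)|\le\exp\{M\Phi(t)-M\Psi(\kappa')/2+O(\sqrt M)\}.$$

We have $\Phi(x^2)\le(|x|-1)^2/2$, and $\Phi$ grows logarithmically. Hence $\Phi(T^2)\le\psi(|\Delta|)$ if $c_0$ is large enough. Integrating the tail bound (2) gives

$$\mathbb Ee^{M\psi(|\Delta|)}\le1+e^{o(N)}\frac M{N-M}=e^{o(N)}.$$

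Lemma B.1 now yields

$$W_k\le e^{-N/2+o(N)}+e^{-M\Psi(\kappa')/2+o(N)}.$$

Letting $\kappa'\downarrow\kappa$ proves the upper bound.

*Lower bound on $W_k$.* Let $f\in\mathcal V_k$ attain $W_k$. Put $\epsilon=W_k/p_*$, so that $\mathbb E_y|f-y|\le\epsilon$ for both $y$. Let $q(\zeta)=(q_f(\zeta)-q_f(-\zeta))/2$. Lemma B.2, applied to $f-y$ for $y=\pm1$, gives

$$|q(1+iv)-1|\le\epsilon\,e^{\bar Nv^2/2},\qquad\bar N=(1+o(1))N,\tag{4}$$

for $|v|\le(1-\beta)/\sqrt\beta$. This threshold tends to infinity. Beyond it, Bernstein's lemma bounds the left side by $\epsilon e^{\bar N/2}(2|v|)^k$. Since $k=O(\bar N)$, inequality (4) eventually holds for every real $v$.

Now put $M=\bar N+1$ and define

$$\sigma(x)=\sqrt{\frac M{2\pi}}\int_{\mathbb R}q(x+iv)\,e^{-Mv^2/2}\,dv.$$

This is an odd polynomial of degree at most $k$. Moving the contour from $\operatorname{Re}\zeta=x$ to $\operatorname{Re}\zeta=1$ gives

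$$\sigma(x)-1=\sqrt{\frac M{2\pi}}\int_{\mathbb R}\big(q(1+iv)-1\big)\,e^{M(1+iv-x)^2/2}\,dv.$$

Apply (4) to this identity and to its derivative in $x$. We obtain

$$|\sigma(1)-1|\le\epsilon\sqrt M,\qquad|\sigma'(x)|\le\epsilon M^{3/2}(1+|x-1|)\,e^{M(x-1)^2/2}.$$

Write $\sigma'(x)=R(x^2)$. Eventually $\deg R\le k/2\le M\kappa'/2$. The function $\log|R|-M\Phi$ is then subharmonic and bounded above on $\mathbb C\setminus I$. Since $\Phi=V$ on $I$, the maximum principle gives

$$|R(t)|\le(1+b)\,\epsilon M^{3/2}e^{M\Phi(t)}\quad\text{for all }t\in\mathbb C.$$

The function $\Phi$ decreases on $[0,a^2]$ by its definition, and on $[a^2,1]$ because it equals $V$ there. Using $\sigma(0)=0$, we conclude that

$$1-\epsilon\sqrt M\le|\sigma(1)|\le\int_0^1|R(x^2)|\,dx\le(1+b)\,\epsilon M^{3/2}e^{M\Psi(\kappa')/2}.$$

Thus $W_k\ge e^{-N\Psi(\kappa')/2-o(N)}$. Let $\kappa'\downarrow\kappa$. ∎

### B.1 Auxiliary lemmas

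**Lemma B.1.** *Let $R(t)=\prod_{i=1}^s(1-t/t_i)$ with all $t_i>0$. There is an odd polynomial $\sigma$ of degree at most $2s-1$, depending only on $R$, such that*

$$|Y-\sigma(T)|\le2\cdot\mathbf 1[|\Delta|\ge1]+|R(T^2)|.$$

*Proof.* Define

$$\sigma(x)=\frac{2x}\pi\int_0^\infty\frac{R(-v^2)-R(x^2)}{(x^2+v^2)\,R(-v^2)}\,dv.$$

The integrand is a polynomial of degree at most $s-1$ in $x^2$, with integrable coefficients. For $x>0$, we have $\frac{2x}\pi\int_0^\infty(x^2+v^2)^{-1}dv=1$. Since $R(-v^2)\ge1$, it follows that $|1-\sigma(x)|\le|R(x^2)|$. By oddness, $|\operatorname{sign}x-\sigma(x)|\le|R(x^2)|$ for all real $x$. Finally, $\operatorname{sign}T=Y$ whenever $|\Delta|<1$. ∎

**Lemma B.2.** *Let $\bar N=\big((1+5\beta)N+20\beta k\big)/(1-\beta)^2$. For $f\in\mathcal V_k$, $y=\pm1$ and real $|v|\le(1-\beta)/\sqrt\beta$,*

$$|q_f(y+iv)|\le e^{\bar Nv^2/2}\,\mathbb E_y|f|.$$

*Proof.* Normalize so that $\mathbb E_y|f|=1$. Put $Q=\sum_j\ell_j(Z_j)^2$ and $\theta=v^2/(2(1-\beta)^2)$. Then

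$$|q_f(y+iv)|=\Big|\mathbb E_y\Big[f\prod_j\Big(1+\frac{iv\ell_j}{1+y\ell_j}\Big)\Big]\Big|\le\mathbb E_y[|f|e^{\theta Q}].\tag{5}$$

We show that weighting by $|f|$ cannot increase $Q$ by much. Set $\lambda=1/(2\beta)$, $\eta=\beta/2$ and $A=\mathbb E_y[|f|e^{\lambda Q}]$.

Let $\mathcal N_\rho$ be the operator that keeps each coordinate independently with probability $\rho$ and otherwise resamples it under $P_y$. It preserves positivity and is self-adjoint in $L_2(P_y)$. For each $z$, the value $\mathcal N_\rho f(z)$ is a polynomial of degree at most $k$ in $\rho$. Lagrange interpolation at $\rho_i=i/(2k)$, evaluated at $\rho=1$, gives

$$f=\sum_{i=0}^kc_i\,\mathcal N_{\rho_i}f,\qquad\sum_i|c_i|\le\sum_i\frac{(2k)^k}{i!(k-i)!}\le(4e)^k.$$

Hence $A\le(4e)^k\,\mathbb E_y[|f|\,\mathcal N_\rho e^{\lambda Q}]$ for some $\rho\in[0,1/2]$.

We have $\lambda\ell_j^2\le\eta$, and $e^x\le1+(1+\eta)x$ on $[0,\eta]$. Therefore

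$$\mathcal N_\rho e^{\lambda Q}\le\exp\{(1+\eta)\lambda(\rho Q+(1-\rho)\mathbb E_yQ)\}.$$

Since $(1+\eta)\rho\le3/4$, Jensen's inequality for the probability measure $|f|\,dP_y$ gives

$$A\le(4e)^kA^{(1+\eta)\rho}\,e^{(1+\eta)(1-\rho)\lambda\mathbb E_yQ}.$$

Rearranging, and using $\mathbb E_yQ\le(1+\beta)N$, we get

$$\log A\le10k+(1+4\eta)\lambda\mathbb E_yQ\le\lambda\big(20\beta k+(1+5\beta)N\big).$$

The restriction on $v$ means that $\theta\le\lambda$. By Jensen's inequality again, (5) is at most $A^{\theta/\lambda}\le e^{\bar Nv^2/2}$. ∎

**Lemma B.3.** *There is $C_1=C_1(\beta_0)\ge1$ with the following property. Let $k\le N$ and $0\le s\le r$. Put $B_s=C_1^k(N/k)^{s/2}$ and $w(x)=(x^2-1)^s/(2s)!$. Then some function $\phi(y,z)$ with $|\phi|\le1$ satisfies*

$$\mathbb E[Y\phi]=\frac{2p_*}{B_s},\qquad\mathbb E[\phi f]=\frac{p_*}{B_s}\int_{-1}^1w\,q_f^{(2s+1)}\,dx\quad\text{for all }f\in\mathcal V_k.$$

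*Proof.* Put $\tau=(1-\beta)\sqrt{k/N}$. By Lemma B.2, the polynomial $v\mapsto q_f(y+i\tau v)$ is bounded by $e^{13k}\mathbb E_y|f|$ on $[-1,1]$. Bernstein's lemma and Cauchy's estimate give

$$|q_f^{(j)}(y)|/j!\le e^{14k}\tau^{-j}\,\mathbb E_y|f|.\tag{6}$$

Define the linear functionals

$$\Lambda_y(f)=\sum_{j=0}^s(-1)^jw^{(2s-j)}(y)\,q_f^{(j)}(y),\qquad y=\pm1.$$

Then $\Lambda_y(1)=1$. Repeated integration by parts gives Hermite's two-point formula,

$$\Lambda_1(f)-\Lambda_{-1}(f)=\int_{-1}^1w\,q_f^{(2s+1)}\,dx.$$

The coefficients satisfy

$$|w^{(2s-j)}(y)|=\frac1{j!}\prod_{i=0}^{j-1}\frac{2(s-i)}{2s-i}\le\frac1{j!}.$$

By (6), $|\Lambda_y(f)|\le B_s\mathbb E_y|f|$ for a suitable $C_1$. The Hahn–Banach theorem gives $\phi_y$ with $|\phi_y|\le B_s$ and $\Lambda_y(f)=\mathbb E_y[\phi_yf]$ on $\mathcal V_k$. Take $\phi(y,z)=p_*y\phi_y(z)/(p_yB_s)$. ∎

**Lemma B.4.** *Let $V(t)=(\sqrt t-1)^2/2$ and $\kappa>0$. There are $0<a<1<b$, a positive measure $\nu$ of mass $\kappa/2$ with bounded density on $I=[a^2,b^2]$, and a constant $F$, such that*

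$$\Phi(t)=\int\log|t-s|\,\nu(ds)-F$$

*satisfies $\Phi\le V$ on $[0,\infty)$, $\Phi=V$ on $I$, and $\Phi(0)=\Psi(\kappa)/2$.*

*Proof.* For $u\in(0,1)$, put

$$a=\tfrac2\pi K(u)(1-u),\qquad b=\tfrac2\pi K(u)(1+u),\qquad d(v)=\sqrt{(v^2+a^2)(v^2+b^2)}.$$

Gauss's formulas for the arithmetic–geometric mean [2, Chapter 1] state that $\operatorname{agm}(1-u,1+u)=\pi/(2K(u))$ and

$$\frac1{\operatorname{agm}(a,b)}=\frac2\pi\int_0^\infty\frac{dv}{d(v)}=\frac2\pi\int_0^{\pi/2}\frac{d\theta}{\sqrt{a^2\cos^2\theta+b^2\sin^2\theta}}.\tag{7}$$

Our choice makes $\operatorname{agm}(a,b)=1$, so $a<1<b$. Define

$$H(t)=\frac1\pi\int_0^\infty\frac{dv}{(t+v^2)d(v)},\qquad\nu(ds)=\frac1\pi\sqrt{(b^2-s)(s-a^2)}\,H(s)\,ds.$$

*Comparison with $V$.* Let $D(t)=\sqrt{(t-a^2)(t-b^2)}$ be the branch analytic off $I$ with $D(t)\sim t$ at infinity. Then $D(-v^2)=-d(v)$. The Cauchy transform of the semicircle is

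$$\frac1\pi\int_I\frac{\sqrt{(b^2-s)(s-a^2)}}{t-s}\,ds=t-\frac{a^2+b^2}2-D(t).\tag{8}$$

For $t\notin I\cup(-\infty,0]$, partial fractions together with (7) and (8) give

$$\int\frac{\nu(ds)}{t-s}=\frac1\pi\int_0^\infty\Big(1-\frac{D(t)+d(v)}{t+v^2}\Big)\frac{dv}{d(v)}=\frac12-\frac1{2\sqrt t}-D(t)H(t).$$

The function $\Phi$ is continuous because $\nu$ has a bounded density. Taking real parts of boundary values shows that $(V-\Phi)'=H\operatorname{Re}D$ on $(0,\infty)$. This derivative is negative to the left of $I$, zero on $I$, and positive to the right. We choose $F$ so that $\Phi=V$ on $I$, and then $\Phi\le V$ on $[0,\infty)$.

*The mass.* By (8) at $t=-v^2$,

$$\nu(I)=\frac1\pi\int_0^\infty\Big(\frac{v^2+(a^2+b^2)/2}{d(v)}-1\Big)dv.$$

The integrand is nonnegative. The integral is continuous in $u$ and tends to $0$ as $u\to0$. As $u\to1$ we have $b\to\infty$, so the integrand tends to infinity uniformly on $[0,1]$. Hence some $u$ gives mass $\kappa/2$. Fix this $u$.

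*The value at zero.* For any $u'\in(0,1)$, define $a',b',I'$ in the same way. Let $G$ be the Green function of the complement of $I'$ with pole at infinity, and let $\omega$ be harmonic measure on $I'$ seen from $0$. The standard formulas for an interval are

$$G(0)=\log\frac{b'+a'}{b'-a'}=\log\frac1{u'},\qquad\omega(dt)=\frac{a'b'\,dt}{\pi t\sqrt{(b'^2-t)(t-a'^2)}}.$$

Substituting $t=a'^2\cos^2\theta+b'^2\sin^2\theta$ and using (7) gives $\int t\,d\omega=\int\sqrt t\,d\omega=a'b'$. Thus $\int V\,d\omega=(1-a'b')/2$.

The function $\Phi-\kappa G/2$ is subharmonic off $I'$ and bounded at infinity. Therefore

$$\Phi(0)\le\int\Phi\,d\omega+\frac\kappa2G(0)\le\frac12\Big(1-a'b'+\kappa\log\frac1{u'}\Big).$$

For $u'=u$, that function is harmonic off $I$ and $\Phi=V$ on $I$, so both inequalities are equalities. Since $a'b'=4\pi^{-2}(1-u'^2)K(u')^2$, we obtain $\Phi(0)=\Psi(\kappa)/2$. ∎

## C Proof of the estimation result

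**Proof of Theorem 3.1.** Constants below depend only on $k,\alpha,\beta_0,p_*$.

*Upper bound.* Fix $1\le s\le r$, and write the polynomial in (3) as $\sigma_s(x)=\sum_da_dx^d$. For example $i$, draw $J_{i,1},\dots,J_{i,2s-1}$ independently and uniformly from $[m]$, and query those labelers. Put

$$\hat\sigma_i=\sum_da_d\prod_{l=1}^d\frac mN\ell_{J_{i,l}}(Z_{i,J_{i,l}}),\qquad\hat\theta=\frac12+\frac1{2n}\sum_{i=1}^nh(X_i)\hat\sigma_i.$$

Given $(X_i,Y_i,Z_i)$, the factors in the product are independent with mean $T_i$. So $\hat\sigma_i$ has conditional mean $\sigma_s(T_i)$, and (3) bounds the bias of $\hat\theta$ by $CN^{-s/2}$. Each factor is bounded by $m\beta/N\le1/(\alpha\beta)$. Hence the standard deviation is at most $C\beta^{1-2s}n^{-1/2}$. A constant estimator has risk at most $1$.

*Lower bound.* Put $b_s=N^{-s/2}$ for $0\le s\le r$. Put $v_s=\beta^{1-2s}n^{-1/2}$ for $1\le s\le r$, with $v_0=0$ and $v_{r+1}=\infty$. We claim that

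$$\mathcal E_{n,k}\gtrsim\min\{b_s,v_{s+1}\}\quad\text{for every }0\le s\le r.\tag{9}$$

Take $\phi$ from Lemma B.3. Let $\delta=c\min\{b_s,v_{s+1}\}$ and $\tau=\delta B_s/p_*$, so that $\tau\le1$ for small $c$. Let $h(X)=X\in\{-1,1\}$. Compare the law with $\mathbb E[X\mid Y,Z]=0$ to the law with $\mathbb E[X\mid Y,Z]=\tau\phi$. Their accuracies differ by $\delta$.

For $f=\mathbf 1[Z_S=z_S]$ with $|S|\le k$, we have $q_f(x)=\prod_{j\in S}\mu_j(z_j)(1+x\ell_j(z_j))$. Since $\mathbb P(Z_S=z_S)\ge(1-\beta)^k\prod_{j\in S}\mu_j(z_j)$, it follows that

$$|q_f^{(2s+1)}(x)|\le C\beta^{2s+1}\,\mathbb P(Z_S=z_S)\quad\text{on }[-1,1].$$

By Lemma B.3, the likelihood ratio of $(X,Z_S)$ under the two laws is

$$1+\tau X\,\mathbb E[\phi\mid Z_S]=1+O(\delta\beta^{2s+1}).$$

If $s=r$, this ratio is exactly $1$, and the two transcript laws coincide.

Suppose $s<r$. A transcript has at most $n(k+1)$ steps, each revealing one $X_i$ or one weak label. Given the history and the chosen query, the law of the answer depends only on what has been revealed about the same example. Its likelihood ratio is therefore also $1+O(\delta\beta^{2s+1})$, and its Kullback–Leibler divergence is $O(\delta^2\beta^{4s+2})$. By the chain rule, the total divergence is $O(c^2)$. For small $c$, Pinsker's inequality and Le Cam's two-point bound give (9).

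Now let $s$ be the largest index in $\{0,\dots,r\}$ with $v_s\le b_s$. Then $b_s=\max\{b_s,v_s\}$ and, if $s<r$, also $v_{s+1}=\max\{b_{s+1},v_{s+1}\}$. So the right side of (9) is at least $\min_{0\le t\le r}\max\{b_t,v_t\}$, which is the stated rate up to a factor of two. ∎

**Deterministic labelers.** Start from any law used in the lower bounds. Replace $X$ by $(X,\xi)$, where $\xi$ is uniform on $[0,1)$ and independent of $X$. Fix an integer $J$ and shifts $\omega_0,\dots,\omega_{J-1}\in[0,1)$. Generate $(Y,Z)$ from its conditional law given $X$ by applying the quantile transform to $J\xi+\omega_{\lfloor J\xi\rfloor}\bmod1$.

For every choice of shifts, the weak labels are deterministic functions of $(X,\xi)$, and the law of $(X,Y,Z)$ is unchanged. Now draw the shifts independently and uniformly. If the $n$ values $\lfloor J\xi_i\rfloor$ are distinct, the experiment is the original one together with independent, uninformative $\xi_i$. This fails with probability at most $n^2/J$. Letting $J\to\infty$ transfers every lower bound on $\mathcal E_{n,k}$.
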